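\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\Mul}{{\rm Mul}}
\newcommand{\SMul}{{\rm SMul}}
\newcommand{\Split}{{\rm Split}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\val}[1]{\langle #1\rangle}

\begin{document}

\title{Upper and lower bounds on read-once branching programs\\
for multiplication by sparse integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the middle bit of the product of two $n$-bit integers, one of which has exactly $k$ ones. For $k=2$ it has read-once branching programs of polynomial size. We show that for every fixed $k\ge3$ their minimum size is $2^{\Theta(n^{1-1/k})}$, with or without nondeterminism. The lower bound already holds for one explicit constant multiplier. For fixed $k\ge3$ we also determine, up to a constant in the exponent and a polynomial factor, the size needed by the hardest such multiplier of each length up to $n/2$.
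\end{abstract}

\section{Introduction}

A \emph{branching program} is a rooted acyclic graph with sinks $0$ and $1$, whose inner nodes each test a variable and have one outgoing edge for each outcome. It accepts an input if that input leads from the root to the sink $1$. A \emph{nondeterministic} program may also have nodes that choose freely between two edges, and it accepts if some sequence of choices leads to $1$. The \emph{size} is the number of nodes. A program is \emph{read-once} if no path of the graph tests a variable twice. An \emph{ordered binary decision diagram} (OBDD) is a deterministic read-once program whose paths all follow one variable ordering.

For $0\le x,y<2^n$, let $\Mul_y(x)$ be the bit of value $2^{n-1}$ in $xy$, called the \emph{middle bit}. For this bit as a function of both factors, Bryant \cite{Bry} proved the OBDD lower bound $2^{n/8}$, and Woelfel \cite{Woe} raised it to $\Omega(2^{n/2})$. For deterministic read-once programs, Ponzio \cite{Pon} obtained $2^{\Omega(\sqrt n)}$, and Bollig and Woelfel \cite{BW} obtained $\Omega(2^{n/4})$. Exponential bounds for nondeterministic models are due to Bollig \cite{Bol} and to Sauerhoff and Woelfel \cite{SW}.

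The \emph{weight} of $y$ is its number of ones. Its \emph{span} is the distance between its highest and lowest one. Let $\SMul_k(x,y)$ equal $\Mul_y(x)$ if $y$ has weight $k$, and $0$ otherwise. Bryant's proof uses only weight two. Qin \cite{Qin} singled out $\SMul_2$ and related its OBDD width to the number of residue classes split by a variable ordering, an exponent between $n/8$ and $n/2$. That hardness comes from having to choose the ordering before the multiplier is known. It is easy to see that it disappears when the ordering may depend on $y$.

We ask what happens for larger weights. How hard is multiplication by a sparse integer when the program may adapt to that integer? We know of no earlier bounds in terms of the weight for this problem. The answer is governed by
\[
s_k(n,h)=\min\bigl\{h,\ n\,h^{-1/(k-1)}\bigr\}.
\]
Every $y$ of weight $k\ge3$ and span $h$ has an OBDD for $\Mul_y$ of size $O(n^2\,2^{80s_k(n,h)})$ (Theorem~\ref{thm.upper}). For fixed $k\ge3$ and every sufficiently large $h\le n/2$, an explicit $y$ of this weight and span requires size $2^{\Omega(s_k(n,h))}$, even for nondeterministic read-once programs (Theorem~\ref{thm.lower}). It follows that $\SMul_k$ has read-once complexity $2^{\Theta(n^{1-1/k})}$ for fixed $k\ge3$ (Theorem~\ref{thm.main}). For $k=2,3,4,\dots$ the sizes are therefore
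\[
n^{O(1)},\quad 2^{\Theta(n^{2/3})},\quad 2^{\Theta(n^{3/4})},\quad\dots
\]
Weight two is the only exception to the formula. Also, the hardest multipliers are short: their span is $\Theta(n^{1-1/k})$.

For the lower bound we arrange the bits of $x$ in a $k$-dimensional grid. The shifts in $y$ provide $k-1$ directions and the carries provide the last. A cut across a shift direction is measured by a version of Qin's split classes. The main difficulty is to show that a cut across the carries is equally expensive. Here we use the positivity of the logarithmic Mahler measure of $1+Y_1+\dots+Y_{k-1}$, which fails for $k=2$. The idea that Mahler measure is the entropy of such a linear system is due to Lind, Schmidt and Ward \cite{LSW}. The dynamical system behind our case $k=3$ is an example of Einsiedler, Lind, Miles and Ward \cite{ELMW}. We prove the finite estimates that we need directly.

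\section{Preliminaries}

Logarithms are to base $2$. Intervals of indices and coefficients consist of integers.

\begin{defi}
Let $(L,R)$ be a partition of the variables. A \emph{rectangle} for $(L,R)$ is a set of inputs defined by a condition on $L$ together with a condition on $R$.
\end{defi}

With any two inputs, a rectangle contains the two \emph{hybrids} obtained by exchanging their $L$-parts. The next lemma is standard; see \cite{BRS}.

\begin{lem}\label{lem.rect}
Let $f$ have a nondeterministic read-once program of size $S$, and let $V$ be a nonempty set of variables. Then $f^{-1}(1)$ is a union of at most $2S$ rectangles, each for its own partition $(L,R)$ with $|L\cap V|=\lfloor|V|/2\rfloor$.
\end{lem}

\begin{proof}
For a node $v$, let $L(v)$ be the set of variables tested before $v$ on some path from the root. For the sink $1$, let it be the set of all variables instead. These sets increase along edges. So every accepting path has an edge $(v,v')$ with $|L(v)\cap V|\le\lfloor|V|/2\rfloor<|L(v')\cap V|$. For each such edge choose $L(v)\subseteq L\subseteq L(v')$ with $|L\cap V|=\lfloor|V|/2\rfloor$. Paths to $v$ test only variables of $L$. By the read-once property, paths from $v'$ test none of them. Hence the inputs accepted through this edge form a rectangle.
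\end{proof}

\section{Upper and lower bound analysis}

\subsection{A lower bound}

In this subsection $k\ge3$ is fixed, $d=k-2$, and all constants may depend on $k$. We first bound rectangles in a linear system on a box. We then embed many such boxes in one multiplication.

Let $W=1+Y_1+\dots+Y_d$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb Z^d$, and let $e_0=0$. Given an integer $\tau\ge1$, an \emph{array} is a sequence $G=(g_0,\dots,g_\tau)$ of polynomials in $\mathbb Z[Y_1,\dots,Y_d]$. We call $g_j$ its \emph{slice} $j$. Its entry $G(p,j)$ at the \emph{site} $(p,j)$ is the coefficient of $Y^p$ in $g_j$. Define
\[
(AG)(p,j)=G(p,j)+\sum_{a=0}^dG(p-e_a,j-1)\quad(1\le j\le\tau),
\qquad
\Delta(u)=\bigl(u\,(-W)^j\bigr)_{0\le j\le\tau}.
\]
Each entry of $AG$ is a sum of $k$ entries of $G$, and slice $j$ of $AG$ is $g_j+Wg_{j-1}$. Thus
\begin{equation}\label{eq.ker}
AG=0\iff G=\Delta(g_0),
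\end{equation}
both over $\mathbb Z$ and modulo any power of two.

For an array $X$ with nonnegative entries, the \emph{digit} $(p,j,t)$ is the bit of value $2^t$ in $X(p,j)$. The digits with a given $t$ form \emph{layer} $t$. A partition $(L,R)$ of the digits gives a decomposition $X=X^L+X^R$, where $X^L$ keeps the digits in $L$ and has zeros elsewhere.

\paragraph{The system on a box.}
Fix a multiple $K$ of $k$ and numbers $\varepsilon,\gamma$ with
\[
\Bigl(1+\frac1K\Bigr)^d-\Bigl(1-\frac1K\Bigr)^d\le\frac1{200k},
\qquad \varepsilon=\frac1{400k^3},\qquad \gamma=\frac{\varepsilon}{4dK+1}.
\]
Put
\[
\ell=K\tau,\quad m=2\ell,\quad P=[0,\ell)^d,\quad r=\ell^d,\quad
B=\{(p,j)\mid 0\le j\le\tau,\ p\in[0,\ell+j)^d\}.
\]
A point $p$ is \emph{inner} if $p-e_a\in P$ for all $0\le a\le d$. There are $(\ell-1)^d\ge(1-1/K)^dr$ inner points.

\begin{defi}
For an array $\beta$ supported on $B$, let $\Ccal(\beta)$ consist of the $2^{mr}$ arrays $(\beta+\Delta(u))\bmod2^m$, where $u$ has exponents in $P$ and coefficients in $[0,2^m)$. Given a partition $(L,R)$ of the digits $B\times[0,m)$, a family $\Fcal\subseteq\Ccal(\beta)$ is \emph{separated} if $AX^L\bmod2^m$ is the same for all $X\in\Fcal$. The \emph{core} is the set of digits $(p,0,t)$ with $p\in P$ and $\ell\le t<2\ell$.
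\end{defi}

Since $AX\equiv A\beta\pmod{2^m}$ on $\Ccal(\beta)$, being separated is symmetric in $L$ and $R$. Our first goal is the following lemma.

\begin{lem}\label{lem.local}
There is $c=c(k)>0$ such that the following holds for all $\tau\ge1$ and all $\beta$. If $L$ contains between $1/5$ and $4/5$ of the core, then every separated $\Fcal\subseteq\Ccal(\beta)$ satisfies $|\Fcal|\le2^{mr-c\tau r}$.
\end{lem}

Fix a partition and a nonempty separated family $\Fcal$. Let $b_t$ be the largest number of different patterns in layer $t$ among members of $\Fcal$ that agree in all lower layers. For any $t\le m$, slice $0$ of $X\bmod2^t$ determines all of $X\bmod2^t$. Hence
\begin{equation}\label{eq.branch}
b_t\le2^r,\qquad|\Fcal|\le\prod_{t<m}b_t.
\end{equation}

\begin{defi}
For $p\in P$ and $0\le a\le d$, the \emph{$a$-line from $p$} in layer $t$ is $\{(p+je_a,j,t)\mid0\le j\le\tau\}$. Let $\Split_a(t)$ be the set of $p\in P$ for which this line meets both $L$ and $R$.
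\end{defi}

The next proof starts from the usual dimension count for trellises of linear codes \cite{For}. Passing to leading monomials then reduces our $k$-term equations to two-term ones.

\begin{lem}\label{lem.split}
For all $a$ and all $t<m$, we have $b_t\le2^{r-|\Split_a(t)|}$.
\end{lem}

\begin{proof}
Let $C_L$ be the space of polynomials $g$ over $\mathbb F_2$, with exponents in $P$, such that $\Delta(g)$ is supported on sites whose digit in layer $t$ belongs to $L$. Define $C_R$ likewise. If $X,X'\in\Fcal$ agree below layer $t$, then $G=(X^L-X'^L)/2^t$ satisfies $AG\equiv0\pmod2$. By (\ref{eq.ker}), $g_0\bmod2\in C_L$. The same holds for $R$. So the differences in layer $t$ of slice $0$ lie in $C_L+C_R$, and $\log b_t\le\dim C_L+\dim C_R$.

Take a translation-invariant total order on $\mathbb Z^d$ in which $e_a$ is the largest of $e_0,\dots,e_d$. If a nonzero $g\in C_L$ has largest exponent $p$, then $gW^j$ has largest exponent $p+je_a$. Thus the $a$-line from $p$ lies in $L$. The dimension of $C_L$ is the number of different largest exponents that occur in it, so it is at most the number of $a$-lines inside $L$. Adding the same bound for $R$ proves the lemma.
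\end{proof}

Lemma~\ref{lem.split} gives nothing if every layer lies wholly on one side. For that situation we show that the carries contain $\Omega(\tau r)$ bits of information.

\begin{lem}\label{lem.carry}
There is a constant $\tau_0\ge100k$ such that the following holds for $t\ge\tau\ge\tau_0$. At most $2^{(t-\tau/8)r}$ arrays $X$ supported on $B$, with entries in $[0,2^t)$, have the same value of $AX$ over $\mathbb Z$.
\end{lem}

\begin{proof}
By (\ref{eq.ker}), two different such arrays differ by $\Delta(g)$ with $g\ne0$. Let $\kappa$ be the lexicographically leading coefficient of $g$. All integrals below are averages over $|Y_1|=\dots=|Y_d|=1$. Jensen's formula, applied to one variable at a time, gives $\int\log|g|\ge\log|\kappa|$.

The function $\log^+|z|=\max\{0,\log|z|\}$ is subharmonic, and $|1+Y_1|\ge\sqrt2$ on half of the circle. Since $d\ge1$, we get $\int\log^+|W|\ge\int\log^+|1+Y_1|\ge1/4$. By concavity of the logarithm and Parseval's identity,
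\[
\log|\kappa|+\frac\tau4\le\int\log\max\{|g|,|gW^\tau|\}
\le\frac12\log\int\bigl(|g|^2+|gW^\tau|^2\bigr)\le t+\frac12\log|B|.
\]
As $|B|$ is polynomial in $\tau$, this gives $|\kappa|\le2^{t-\tau/8-1}$ when $\tau_0$ is large. Now choose the $r$ entries of slice $0$ in decreasing lexicographic order. Given the earlier entries, each has at most $2^{t-\tau/8-1}+1\le2^{t-\tau/8}$ possible values. Slice $0$ and $AX$ together determine $X$.
\end{proof}

Call layer $t$ \emph{lossy} if $b_t\le2^{(1-\gamma)r}$. Call it \emph{$L$-pure} if all but at most $\varepsilon r$ of its $0$-lines lie in $L$, and define \emph{$R$-pure} likewise. The following two claims are proved in Appendix~\ref{app}.

\begin{claim}\label{cl.pure}
A layer that is not lossy is $L$-pure or $R$-pure.
\end{claim}

\begin{claim}\label{cl.switch}
If $t+1<m$ and layers $t$ and $t+1$ are pure for opposite sides, then layer $t$ is lossy.
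\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem.local}]
Let $\lambda$ be the number of lossy layers in $[\ell,2\ell)$. By (\ref{eq.branch}), $|\Fcal|\le2^{mr-\gamma\lambda r}$. If $\lambda=0$, the claims make all these layers pure for the same side, which then has more than $4/5$ of the core. So $\lambda\ge1$. The lemma follows with $c=\gamma/\tau_0$ unless $\tau\ge\tau_0$ and $\lambda<\tau/(100k)$, which we now assume.

Cut $[\ell,2\ell)$ into groups of $k$ consecutive layers. A group without lossy layers is \emph{clean}. By the claims, all its layers are pure for one side. The other groups cover at most $\tau/100$ layers. Since $0.99(1-\varepsilon)>4/5$, both sides occur among the clean groups. Hence there are two clean groups of opposite sides with no clean group between them. Let them start at $t<t'$, so that
\[
t'-t\le k+\tau/100\le\tau/50.
\]
By symmetry, let the group at $t$ belong to $R$ and the group at $t'$ to $L$.

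Call a site $(p,j)\in B$ with $j\ge1$ \emph{regular} if $p$ is inner and the $0$-lines from $p-e_0,\dots,p-e_d$ lie in $R$ throughout the first group and in $L$ throughout the second. The number of irregular sites is at most
\[
\tau\bigl((\ell+\tau)^d-(\ell-1)^d+2k^2\varepsilon r\bigr)\le\frac{\tau r}{100k}.
\]
Each entry of $A(X^L\bmod2^t)$ lies in $[0,k2^t)$ and is constant modulo $2^t$ on $\Fcal$. So it takes at most $k$ values. At a regular site, the $k$ entries of $X^L$ involved have zeros in layers $[t,t+k)$. There the entry is constant modulo $2^{t+k}$, and so it takes only one value. The same holds for $A(X^R\bmod2^{t'})$.

Classify the members of $\Fcal$ by $A(X^L\bmod2^t)$, by $A(X^R\bmod2^{t'})$, and by the digits of slice $0$ in layers $[t,t')$. The number of classes is at most
\[
k^{2\tau r/(100k)}\,2^{(t'-t)r}\le2^{\tau r/25}.
\]
Let $X,X'$ be in one class, and put $G=\lfloor X^L/2^t\rfloor-\lfloor X'^L/2^t\rfloor$, rounding entrywise. Then $AG\equiv0\pmod{2^{m-t}}$ and $g_0\equiv0\pmod{2^{t'-t}}$. By (\ref{eq.ker}), $G\equiv0\pmod{2^{t'-t}}$. Thus $X^L$ and $X'^L$ agree in all layers of $[t,t')$.

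It follows that $A(X^L\bmod2^{t'})$ is constant on the class, and therefore so is $A(X\bmod2^{t'})$. By Lemma~\ref{lem.carry}, $X\bmod2^{t'}$ takes at most $2^{(t'-\tau/8)r}$ values on the class. Each has at most $2^{(m-t')r}$ extensions. Hence $|\Fcal|\le2^{mr-(1/8-1/25)\tau r}$, which suffices.
\end{proof}

\paragraph{The multiplier.}
We now return to multiplication.

\begin{thm}\label{thm.lower}
For every $k\ge3$ there are $c_k>0$ and $h_0$ such that the following holds for $h_0\le h\le n/2$. Let $Q=\lfloor h^{1/(k-1)}\rfloor$ and
\[
y=1+2^Q+2^{Q^2}+\dots+2^{Q^{k-2}}+2^h,
\]
which has weight $k$ and span $h$. Every nondeterministic read-once program for $\Mul_y$ has size at least $2^{c_ks_k(n,h)}$.
\end{thm}

\begin{proof}
Put
\[
q=\lfloor Q/4\rfloor,\qquad N=\lfloor q/2\rfloor,\qquad
\tau=\min\bigl\{\lfloor n/h\rfloor-1,\ \lfloor N/(100kK)\rfloor\bigr\}.
\]
For large $h_0$ we have $\tau\ge1$ and $\ell\le N/(100k)$. Since $Q^{d+1}=\Theta(h)$, we also have $\tau N^d=\Omega(s_k(n,h))$. So it is enough to prove the bound $2^{\Omega(\tau N^d)}$. Fixing the lowest $n-(\tau+1)h$ bits of $x$ to zero gives $\Mul_y$ on $(\tau+1)h$ bits. We may therefore assume that $n=(\tau+1)h$.

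For $p\in[0,Q)^d$ and $0\le j\le\tau$, the \emph{block} $(p,j)$ consists of the $Q$ bits of $x$ starting at position
\[
\pi(p,j)=(\tau-j)h+p_1Q+\dots+p_dQ^d.
\]
The blocks are disjoint because $Q^{d+1}\le h$. Their values form an array $X$, whose digits are input variables. For an array $G$ on these sites write $\val G=\sum G(p,j)2^{\pi(p,j)}$. Call $G$ \emph{small} if each $g_j$ has exponents in $[0,q+j)^d$ and all entries have absolute value at most $2^{3q}$.

\begin{claim}\label{cl.small}
Let $G$ be small, and let $\eta$ be the residue of $y\val G$ modulo $2^n$ of least absolute value. If $AG=0$ then $|\eta|\le2^{h-5}$. Otherwise $|\eta|>2^{h-1}$.
\end{claim}

Indeed, $y=2^h+W(2^Q,\dots,2^{Q^d})$. Hence $y\val G\equiv\val F\pmod{2^n}$ for the array
\[
F=(g_1+Wg_0,\ \dots,\ g_\tau+Wg_{\tau-1},\ Wg_\tau).
\]
Its exponents lie in $[0,Q)^d$, and its entries have absolute value at most $k2^{3q}\le2^{Q-6}$. Suppose that $F\ne0$, and let $b$ be the highest starting position of a block with a nonzero entry. The lower blocks contribute at most $2^{b-5}$ in absolute value, so $2^{b-1}<|\val F|\le2^{b+Q-5}$. Since $b+Q\le n$, we get $\eta=\val F$. If $AG=0$ then $b+Q\le h$, and otherwise $b\ge h$. This proves the claim.

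\medskip\noindent\emph{The hard inputs.}
Let $\rho(x)=(-xy)\bmod2^n$. Then $\Mul_y(x)=1$ exactly when $1\le\rho(x)\le2^{n-1}$. We need an input $x^0$ such that $y/8\le\rho(x^0)\le y/4$ and, in every block, the digits in layers $[2q,3q)$ are not all equal.

Take $x^0=\lfloor z2^n/y\rfloor$ with $z$ uniform in $[0,y)$. As $y$ is odd, $z2^i\bmod y$ is uniform for every $i\ge0$. So $\rho(x^0)=z2^n\bmod y$ is in the required range with probability at least $1/9$. Any $q$ consecutive bits of $x^0$ are the first $q$ binary digits of some fraction $(z2^i\bmod y)/y$. They are all equal with probability at most $2(2^{-q}+1/y)$. There are at most $Q^{d+1}$ blocks, so a suitable $x^0$ exists when $h_0$ is large.

Let $u$ be uniformly random among polynomials with exponents in $[0,q)^d$ and coefficients in $[0,2^q)$. The \emph{hard inputs} are
\[
x(u)=x^0+\val{\Delta(u)}.
\]
The entries of $\Delta(u)$ have absolute value at most $2^qk^\tau\le2^{2q}$. By the choice of $x^0$, adding them changes only layers below $3q$ of each block. So the array of $x(u)$ is $X^0+\Delta(u)$, where $X^0$ is the array of $x^0$. Claim~\ref{cl.small} and $2^h<y<\frac54\,2^h$ give $0<\rho(x(u))<2^{h-1}$. In particular, all hard inputs are accepted.

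\medskip\noindent\emph{Hard inputs in a rectangle.}
Let $\Gamma=[0,N)^d\times[0,N)$. Apply Lemma~\ref{lem.rect} with
\[
V=\{(p,0,t+\ell)\mid(p,t)\in\Gamma\}.
\]
Fix one of the rectangles that contains a hard input, and let $(L,R)$ be its partition. It suffices to show that it contains $x(u)$ with probability $2^{-\Omega(\tau N^d)}$.

Let $x,x'$ be hard inputs in the rectangle, with arrays $X,X'$. The array $G=X^L-X'^L$ is small, and the two hybrids are $x'+\val G$ and $x-\val G$. Both are accepted, so their $\rho$-values $\rho_1,\rho_2$ lie in $[1,2^{n-1}]$. The sums $\rho_1+\rho_2$ and $\rho(x)+\rho(x')$ are congruent modulo $2^n$ and lie in $[2,2^n]$, so they are equal. Therefore
\[
y\val G\equiv\rho(x')-\rho_1\pmod{2^n},\qquad-\rho(x)<\rho(x')-\rho_1<\rho(x').
\]
Claim~\ref{cl.small} gives $AG=0$. Thus $AX^L$ has one value $\alpha$ on all hard inputs of the rectangle.

\medskip\noindent\emph{Many balanced boxes.}
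For $\zeta=(p,t)\in\Gamma$, let $\varphi(\zeta)$ be the fraction of the translated core $(p+P)\times\{0\}\times[t+\ell,t+2\ell)$ that lies in $L$. Let $Z=\{\zeta\in\Gamma\mid1/5<\varphi(\zeta)<4/5\}$. Appendix~\ref{app} proves the following isoperimetric estimate.

\begin{claim}\label{cl.iso}
$|Z|=\Omega(\ell N^d)$.
\end{claim}

Consequently some subset $Z'\subseteq Z$, whose points are congruent modulo $2\ell$ in every coordinate, has size $\Omega(N^d/r)$. For $\zeta=(p,t)\in Z'$, let $E_\zeta$ be the event that the array $X$ of $x(u)$ satisfies
\[
AX^L\equiv\alpha\pmod{2^{t+m}}\quad\text{at all sites $(p+p',j)$ with $(p',j)\in B$ and $j\ge1$.}
\]
Every hard input in the rectangle satisfies all these events. The \emph{cell} of $\zeta$ consists of the binary digits of the coefficients of $u$ with exponents in $p+P$ and layers in $[t,t+m)$.

Condition on all digits of $u$ outside this cell. Then $X=X^*+2^tY^p\Delta(v)$, where $X^*$ is fixed and $v$ is uniform with exponents in $P$ and coefficients in $[0,2^m)$. So layers $[t,t+m)$ of $X$ on the translate of $B$ form a uniform member $\widetilde X$ of some $\Ccal(\beta)$. All other digits in layers below $t+m$ are fixed. Hence the arrays $\widetilde X$ for which $E_\zeta$ holds form a separated family. By Lemma~\ref{lem.local}, the conditional probability of $E_\zeta$ is at most $2^{-c\tau r}$.

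Order $Z'$ by nondecreasing $t$. The event $E_\zeta$ depends only on digits of $u$ with layers below $t+m$ and exponents in $p+[-\tau,\ell+\tau)^d$. A later point either has the same $p$ and a layer at least $t+m$, or differs from $p$ by at least $2\ell$ in some coordinate. In both cases $E_\zeta$ does not depend on its cell. So the conditional bounds multiply, and
\[
\Pr\Bigl[\,\bigcap_{\zeta\in Z'}E_\zeta\Bigr]\le2^{-c\tau r|Z'|}=2^{-\Omega(\tau N^d)}.\qedhere
\]
\end{proof}

\subsection{An upper bound}

We use the formula for two summands that also underlies \cite{Bry,Qin}. Writing $U_t$ for bit $t$ of $U$,
\begin{equation}\label{eq.add}
(U+U')_{n-1}=U_{n-1}\oplus U'_{n-1}\oplus U_{t_*},\qquad
t_*=\max\{t<n-1\mid U_t=U'_t\},
\end{equation}
where the last term is omitted if $t_*$ does not exist. The pairs $(U_t,U'_t)$ can be processed in any order with $4n$ states. We keep the largest candidate for $t_*$ seen so far, its bit, and the parity of the top pair.

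Our variable ordering comes from simultaneous approximation, a familiar way of finding small cuts in circulant graphs.

\begin{thm}\label{thm.upper}
Let $y<2^n$ have weight $k$ and span $h$. Then $\Mul_y$ has an OBDD, with an ordering depending on $y$, of size $O(n^2)$ if $k=2$ and of size $O(n^2\,2^{80s_k(n,h)})$ if $k\ge3$. The constants are absolute.
\end{thm}

\begin{proof}
Removing a factor $2$ from $y$ only decreases $n$ by one. So let $y=\sum_i2^{h_i}$ with $0=h_1<\dots<h_k=h$. Put $x_t=0$ for $t\notin[0,n)$.

For $k=2$, use (\ref{eq.add}) with $U=x$ and $U'=2^hx$. Read the residue classes modulo $h$ one after another, each in increasing order, and remember the previous bit. This gives width $O(n)$.

Let $k\ge3$. In the natural ordering it suffices to remember $\lfloor(x\bmod2^t)y/2^t\rfloor<y$ after $t$ bits. This gives size $O(n2^h)$. It remains to obtain the exponent $80nh^{-1/(k-1)}$.

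Let $w=\lceil\log k\rceil$ and $\sigma_t=\sum_ix_{t-h_i}$, so that $xy=\sum_t\sigma_t2^t$. The numbers $S_b=\sum_{0\le t<w}\sigma_{bw+t}2^t$ are less than $2^{2w}$. Hence $xy=U+U'$ for
\[
U=\sum_b(S_b\bmod2^w)\,2^{bw},\qquad U'=\sum_b\lfloor S_b/2^w\rfloor\,2^{(b+1)w},
\]
and each pair $(U_t,U'_t)$ depends on at most $2w$ consecutive column sums.

Put $T=\lfloor(h/w)^{1/(k-1)}\rfloor$. Since $w\le k-1\le h$, we have $T\ge1$ and $T\ge h^{1/(k-1)}/4$. By Dirichlet's theorem there is an integer $1\le\nu\le T^{k-2}$ such that $\nu h_i/h$ is within $1/T$ of an integer for $1<i<k$. This also holds for $i=1$ and $i=k$. Moreover, $\nu/h\le1/(wT)$.

Place $x_t$ at the point $\nu t/h$ of the circle $\mathbb R/\mathbb Z$. The variables needed for any one pair lie in an arc of length $2w\nu/h+2/T\le4/T$. Any $h$ consecutive variables occupy equally spaced points, each $\gcd(\nu,h)\le\nu$ times. So an arc of length $4/T$ contains at most $\lceil n/h\rceil(4h/T+\nu)\le10n/T$ variables.

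Read the variables in the order of their positions from $0$ to $1$. Of those already read, remember the ones at positions at most $4/T$ and the ones at most $4/T$ behind the current position. When the last variable of a pair is read, all its other variables are in memory, so the pair can be processed. The width is at most $4n\,2^{20n/T}$, and $20n/T\le80nh^{-1/(k-1)}$.
\end{proof}

\section{Analysis of $s_k(n,h)$}

The first term in $s_k(n,h)$ increases with $h$ and the second decreases. They meet at $h=n^{1-1/k}$, so
\begin{equation}\label{eq.max}
s_k(n,h)\le n^{1-1/k}.
\end{equation}
For fixed $k$, this order is attained exactly when $h=\Theta(n^{1-1/k})$.

\begin{thm}\label{thm.main}
The function $\SMul_2$ has a deterministic read-once program of size $O(n^4)$. For every fixed $k\ge3$, the minimum sizes of deterministic and of nondeterministic read-once programs for $\SMul_k$ are both $2^{\Theta(n^{1-1/k})}$.
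\end{thm}

\begin{proof}
Read $y$ with a decision tree that rejects after $k+1$ ones. It has $O(n^{k+1})$ nodes. Attach the OBDD of Theorem~\ref{thm.upper} to each of the $\binom nk$ leaves of weight $k$, and reject at the other leaves. For $k=2$ the size is $O(n^4)$. For $k\ge3$ it is, by (\ref{eq.max}),
\begin{equation}\label{eq.total}
O\bigl(n^{k+2}\,2^{80n^{1-1/k}}\bigr).
\end{equation}
For the lower bound, fix $y$ as in Theorem~\ref{thm.lower} with $h=\lceil n^{1-1/k}\rceil$. Fixing variables does not increase the size.
\end{proof}

For example, when $n=Q^3$, the constant $1+2^Q+2^{Q^2}$ needs size $2^{\Theta(n^{2/3})}$. For it, the natural ordering is optimal up to the constant in the exponent. In contrast, every multiplier of weight three and span $\Omega(n)$ has an OBDD of size $2^{O(\sqrt n)}$.

The bound (\ref{eq.total}) is uniform in $k$, and it is $2^{o(n)}$ whenever $k=o(\log n)$. So a read-once lower bound $2^{\Omega(n)}$ for the middle bit, such as that of \cite{BW}, cannot be obtained from multipliers of weight $o(\log n)$. For OBDDs, weight two is enough.

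\section{Conclusion}

We determined the read-once complexity of $\SMul_k$ for every fixed $k\ge3$, up to the constant in the exponent, and located the spans at which it is attained. Carries add a full dimension to the problem as soon as there are three summands.

Some questions remain. The constant $c_k$ in our lower bound depends on $k$, so we have not shown that weight $O(\log n)$ suffices for size $2^{\Omega(n)}$. Also, Theorem~\ref{thm.lower} treats one multiplier for each span $h\le n/2$. We leave open the exponent for larger spans, and for an arbitrary given sparse multiplier.

\appendix
\section{Proofs of Claims \ref{cl.pure}, \ref{cl.switch} and \ref{cl.iso}}\label{app}

\begin{proof}[Proof of Claim~\ref{cl.pure}]
If layer $t$ is not lossy, Lemma~\ref{lem.split} gives $|\Split_a(t)|<\gamma r$ for all $a$. Let $\chi(p)$ be the side containing the digit $(p,0,t)$.

Let $a\ge1$ and $1\le j\le\tau$, and suppose that $p,p+je_a\in P$ have different values of $\chi$. The $a$-line from $p$ meets the $0$-line from $p+je_a$, so one of these lines is split. For given $a$ and $j$ there are thus at most $2\gamma r$ such pairs. Any $j<\ell$ is a sum of at most $K$ steps of length at most $\tau$, so for it there are at most $2K\gamma r$ such pairs.

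Hence resampling one coordinate of a uniform point of $P$ changes $\chi$ with probability at most $2\ell\cdot2K\gamma r/(r\ell)=4K\gamma$. Two independent points therefore differ in $\chi$ with probability at most $4dK\gamma$. If $\mu\le1/2$ is the density of the rarer side, then $\mu\le2\mu(1-\mu)\le4dK\gamma$. Discarding also the split $0$-lines, we find that all but $(4dK+1)\gamma r=\varepsilon r$ of the $0$-lines lie in the other side.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl.switch}]
By symmetry, let layer $t$ be $L$-pure and layer $t+1$ be $R$-pure. Call an inner point $p$ \emph{good} if the $0$-lines from $p-e_0,\dots,p-e_d$ lie in $L$ in layer $t$ and in $R$ in layer $t+1$. At least $(1-1/(200k)-2k\varepsilon)r\ge r/2$ points are good. Each set $\{p-e_0,\dots,p-e_d\}$ meets at most $k^2$ such sets, itself included. So we can select at least $r/(2k^2)$ good points whose sets are disjoint.

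Consider members of $\Fcal$ that agree below layer $t$. For a good $p$, the value $(AX^L)(p,1)\bmod2^{t+2}$ is fixed. The $k$ entries of $X^L$ involved have zeros in layer $t+1$, so the sum of their $k$ digits in layer $t$ is fixed modulo $4$. The sum of the $k-1$ of these digits that lie in slice $0$ is thus confined to two residues modulo $4$.

Here $k-1\ge2$. After all but two of these digits are fixed, their sum takes three consecutive values, and one of them is forbidden. So at least a quarter of the assignments to the $k-1$ digits are excluded. The selected points involve disjoint sets of digits, and slice $0$ determines the layer. Since $\gamma\le1/(5k^2)$, we get $b_t\le2^r(3/4)^{r/(2k^2)}\le2^{(1-\gamma)r}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl.iso}]
The mean of $\varphi$ is the mean density of $L$ in the translates of $V$ by offsets in $[0,\ell)^{d+1}$. Each of these densities is within $(d+1)\ell/N\le1/100$ of the density of $L$ in $V$. So the mean lies between $0.4$ and $0.6$. It follows that $\{\varphi>1/5\}$ and $\{\varphi<4/5\}$ each have density at least $1/4$ in $\Gamma$. If $|Z|\ge|\Gamma|/8$, the claim holds because $N\ge\ell$. Otherwise $\{\varphi\ge4/5\}$ and $\{\varphi\le1/5\}$ each have density at least $1/8$.

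Let $\psi=\min\{4/5,\max\{1/5,\varphi\}\}$. For independent uniform $\zeta,\zeta'\in\Gamma$ we then have $\mathbb E|\psi(\zeta)-\psi(\zeta')|\ge2\cdot\frac1{64}\cdot\frac35>\frac1{60}$.

Along an edge of the grid $\Gamma$, the function $\varphi$ changes by at most $1/\ell\le1/3$. So $\psi$ changes only on edges with an endpoint in $Z$, and by at most $1/\ell$. There are at most $2(d+1)|Z|$ such edges. Move from $\zeta$ to $\zeta'$ one coordinate at a time. Each move lies on a uniformly random one of the $N^d$ lines in its direction, and changes $\psi$ by at most the total variation of $\psi$ on that line. Therefore
\[
\frac1{60}\le\frac{2(d+1)|Z|}{\ell N^d}.\qedhere
\]
\end{proof}

\end{document}
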